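\documentclass[peerreview,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Featured}{Featured Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Accelerated Convergence of the Frank-Wolfe Algorithm for Sparse and Non-Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cherfaoui, Emiya, Ralaivola and Anthoine showed that the Frank-Wolfe algorithm, run on an $\ell_1$ ball of radius $\beta$, reconstructs an $m$-sparse signal $\Phi x^*$ exponentially fast when the dictionary is incoherent enough. Their exponent is of order $\delta^2/m$, where $\delta=1-\norm{x^*}_1/\beta$ must be positive. We replace the line search by a closed-form step size and change nothing else. Under the same coherence condition, the exponent becomes of order $\delta/m$, from the first iteration, and the error is $O(m\beta/k)$ when $\delta=0$. We then drop the sparsity assumption: for an arbitrary signal, the best iterate approaches the best $m$-term error, with leading constant one and an exponent that is again linear in $\delta$. Finally, we prove that no choice of step sizes can make the rate independent of $\delta$.
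\end{abstract}

\section{Introduction}

\subsection{The $m$-\textsc{Exact-Sparse} problem and its approximate version}

Let $\Phi=[\varphi_1\cdots\varphi_n]\in\mathbb{R}^{d\times n}$ be a dictionary of unit-norm atoms. Its coherence and its Babel function are
$$\mu=\max_{i\neq j}|\ip{\varphi_i,\varphi_j}|,\qquad \mu_1(m)=\max_{|\Lambda|=m}\max_{i\notin\Lambda}\sum_{j\in\Lambda}|\ip{\varphi_i,\varphi_j}|\le m\mu,$$
with $\mu_1(0)=0$. The $m$-\textsc{Exact-Sparse} problem asks for the coefficients of a signal $y=\Phi x^*$, where $x^*$ has $m$ nonzero entries. In the approximate version, $y$ is arbitrary and the benchmark is its best $m$-term approximation $\Phi x^*$. We address both by running the Frank-Wolfe algorithm~\cite{FW56} on
\begin{equation}\label{eq:pb}
\min_{x\in\mathbb{R}^n}\ \tfrac12\norm{y-\Phi x}_2^2\quad\text{s.t. }\norm{x}_1\le\beta .
\end{equation}
Throughout the paper we assume
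\begin{equation}\label{eq:coh}
m<\tfrac12(\mu^{-1}+1),\qquad\text{that is,}\qquad(2m-1)\mu<1,
\end{equation}
and we write
$$\alpha=1-\mu_1(m-1)\in(\tfrac12,1],\qquad \delta=1-\frac{\norm{x^*}_1}{\beta},\qquad \eta=1-\frac{2m\mu}{1+\mu}\in(0,1].$$
Thus $\delta$ is the relative slack in the radius, and $\eta$ is the relative slack in~\eqref{eq:coh}.

\subsection{Related work}

Our starting point is the work of Cherfaoui, Emiya, Ralaivola and Anthoine~\cite{CERA19} on Frank-Wolfe with exact line search. For an $m$-sparse signal, they show that only atoms of the support are selected. Their main theorem states that if $\delta>0$, the residual $r_k=y-\Phi x_k$ satisfies
\begin{equation}\label{eq:old}
\norm{r_{k+1}}_2^2\le\Big(1-\frac{\alpha\delta^2}{16m}\Big)\norm{r_k}_2^2
\end{equation}
after an unspecified number of iterations. Their experiments suggest that $\delta>0$ is necessary, and they leave non-sparse signals open.

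The square in~\eqref{eq:old} is shared by the classical results on interior solutions, due to Gu\'elat and Marcotte~\cite{GM86} and to Beck and Teboulle~\cite{BT04}. Applied on the support, the argument of~\cite{BT04} gives the factor $1-\alpha\delta^2/(4m)$ from the first iteration. This is the best earlier exponential bound that we know for this algorithm. The square comes from the zigzag of line search near the boundary~\cite{CC68}.

Two remedies have been studied. Away steps give an exponential rate wherever the solution lies~\cite{LJ15,G20}, but they use directions that the Frank-Wolfe algorithm does not have. Prescribed step sizes of order $1/k$ keep the directions and can beat line search on polytopes, as shown by Bach~\cite{B21} and by Wirth, Kerdreux and Pokutta~\cite{WKP23}. Their rates are polynomial, and rely on an interior solution or on a form of strict complementarity. Neither is available when $y=\Phi x^*$ and $\delta=0$.

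For non-sparse signals, the general Frank-Wolfe bound~\cite{J13} gives an excess squared error of order $\beta^2/k$. More is known for unconstrained methods. Tropp~\cite{T04} and Gribonval and Vandergheynst~\cite{GV06} show that Orthogonal Matching Pursuit (OMP) and Matching Pursuit (MP) reach the best $m$-term error up to a factor of order $\sqrt m$. Livshitz~\cite{L10} obtains the factor $3$ for OMP when $m\le1/(20\mu)$. Jain, Tewari and Kar~\cite{JTK14} obtain the factor $1$ for iterative hard thresholding, assuming good conditioning on supports many times larger than $m$.

Our proofs use three ideas from earlier work. Following the $\ell_1$ norm of the coefficients of the residual is a device used for MP in~\cite{L09}. Invariant sets with facets parallel to those of a given polytope appear in the study of error diffusion by Adler et al.~\cite{A05}. The observation that a wrong atom reduces the part of the residual orthogonal to the right atoms is used for OMP in~\cite{L10}.

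\subsection{Main Results}

We use the step size
\begin{equation}\label{eq:step}
\gamma_k=\frac{\nu c_k}{\beta+\nu c_k},\qquad c_k=\max_i|\ip{\varphi_i,r_k}|,
\end{equation}
where $\nu>0$ is a constant. The number $c_k$ is already computed when the atom is selected. Our first result replaces $\delta^2$ by $\delta$ in the exponent and covers $\delta=0$. The step requires no knowledge of $m$, $\mu$ or $\delta$.

\begin{Featured}
Let $y=\Phi x^*$ be $m$-sparse, with~\eqref{eq:coh} and $\norm{x^*}_1\le\beta$. With $\nu=1/8$, for every $k\ge1$,
$$\norm{r_k}_2\le\norm{x_k-x^*}_1\le\frac43\min\Big\{\Big(1-\frac{\alpha\delta}{8m}\Big)^k\norm{x^*}_1,\ \frac{8m\beta}{\alpha k}\Big\}.$$
\end{Featured}

The second result shows that the acceleration does not need the signal to be sparse.

\begin{Featured}
Let $y\in\mathbb{R}^d$ be arbitrary and let $\Phi x^*$ be a best $m$-term approximation of $y$, with~\eqref{eq:coh} and $\norm{x^*}_1\le\beta$. With $\nu=\eta/16$, for every $K\ge2$,
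$$\min_{k\le K}\norm{r_k}_2^2\le\norm{y-\Phi x^*}_2^2+\beta^2\min\Big\{2\Big(1+\frac{\eta\alpha\delta}{16m}\Big)^{-K},\ \frac m\alpha\Big(\frac{512\ln K}{\eta^2K}\Big)^2\Big\}.$$
\end{Featured}

We also give lower bounds. Line search cannot improve on $\delta^2$, so the step has to be changed. The order $\delta/m$ is optimal among all steps with $\gamma_k\le c_k/\beta$. Completely arbitrary steps still need $\Omega(m/\sqrt\delta)$ iterations as $\delta\to0$. We do not close the gap between $1/\delta$ and $1/\sqrt\delta$ for arbitrary steps.

\subsection{Organization of the Paper}

Section~\ref{sec:algo} describes the algorithm and fixes the notation. Section~\ref{sec:results} states the upper bounds, and Section~\ref{sec:tight} examines their tightness. The longer proofs are in the appendices.

\section{The Frank-Wolfe Algorithm and its Step Size}\label{sec:algo}

\subsection{Frank-Wolfe on the $\ell_1$ ball}

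At each iteration, the algorithm finds a vertex $s_k$ of the ball that minimizes the linearized objective, and moves a fraction $\gamma_k\in[0,1]$ of the way towards it. For Problem~\eqref{eq:pb}, this vertex is given by the atom most correlated with the residual, as in MP. In Algorithm~\ref{alg}, the $e_i$ are the canonical basis vectors and ties are broken arbitrarily.

\begin{algorithm}[h]
\KwData{signal $y$, dictionary $\Phi$, radius $\beta>0$, constant $\nu>0$.}
$x_0=0$\\
\For{$k=0,1,2,\dots$}{
$r_k=y-\Phi x_k$ and $c_k=\norm{\Phi^\top r_k}_\infty$\\
choose $i_k$ and $\chi_k\in\{\pm1\}$ with $\chi_k\ip{\varphi_{i_k},r_k}=c_k$, and set $s_k=\chi_k\beta e_{i_k}$\\
$\gamma_k=\nu c_k/(\beta+\nu c_k)$\\
$x_{k+1}=(1-\gamma_k)x_k+\gamma_ks_k$
}
\caption{Frank-Wolfe with the step~\eqref{eq:step}}\label{alg}
\end{algorithm}

The algorithm of~\cite{CERA19} differs only in that $\gamma_k$ minimizes $\norm{r_{k+1}}_2$. Near the boundary, line search may give the new atom a weight $\gamma_k\beta$ of order $\delta c_k$ only. Our step satisfies
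\begin{equation}\label{eq:ident}
\gamma_k\beta=(1-\gamma_k)\nu c_k,\qquad (1-\gamma_k)^{-1}=1+\nu c_k/\beta .
\end{equation}
It can therefore be much longer, and $\norm{r_k}_2$ need not decrease at every iteration.

\subsection{Notation and basic inequalities}

Let $\Lambda$ be a set of $m$ indices and $\Phi_\Lambda$ the matrix of the corresponding atoms. We identify vectors supported on $\Lambda$ with vectors of $\mathbb{R}^m$. Write $G=\Phi_\Lambda^\top\Phi_\Lambda=I+H$. Each row and each column of $H$ has $\ell_1$ norm at most $1-\alpha<1/2$. Hence $G$ is invertible and, for $v\in\mathbb{R}^m$,
\begin{equation}\label{eq:dd}
\norm{v}_\infty\le\frac{\norm{Gv}_\infty}{\alpha},\qquad \norm{v}_1\le\frac{\norm{Gv}_1}{\alpha}\le\frac m\alpha\norm{Gv}_\infty .
\end{equation}
Condition~\eqref{eq:coh} gives $2\alpha\ge2(1-(m-1)\mu)\ge1+\mu$. With $\Phi_\Lambda^+=G^{-1}\Phi_\Lambda^\top$, we recover Tropp's bound~\cite{T04}:
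\begin{equation}\label{eq:erc}
\norm{\Phi_\Lambda^+\varphi_i}_1\le\frac{m\mu}{\alpha}\le1-\eta<1\qquad(i\notin\Lambda).
\end{equation}
Since the atoms have unit norm, we also have $\norm{\Phi x}_2\le\norm{x}_1$ for every $x$.

\section{Results: Exact Recovery and Accelerated Convergence}\label{sec:results}

\subsection{Recovery condition}

The recovery theorem of~\cite{CERA19}, which follows~\cite{T04}, does not depend on the step size. We include the argument for completeness.

\begin{Proposition}\label{prop:rec}
Let $y=\Phi x^*$ have a support $\Lambda$ of size $m$ satisfying~\eqref{eq:coh}. Then every iterate of Algorithm~\ref{alg} is supported on $\Lambda$, and $i_k\in\Lambda$ whenever $x_k\neq x^*$.
\end{Proposition}

\begin{proof}
Suppose that $v=x^*-x_k$ is supported on $\Lambda$, as it is for $k=0$. If $v=0$, then $\gamma_k=0$. Otherwise, for $i\notin\Lambda$,
$$|\ip{\varphi_i,r_k}|\le\mu\norm{v}_1\le\frac{m\mu}{\alpha}\norm{Gv}_\infty<\norm{Gv}_\infty=\norm{\Phi_\Lambda^\top r_k}_\infty,$$
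so $i_k\in\Lambda$. In both cases $x_{k+1}$ is supported on $\Lambda$.
\end{proof}

\subsection{Rate of convergence}

We measure the error with the following norm on $\mathbb{R}^m$:
\begin{equation}\label{eq:N}
N(v)=\max_{\zeta\in\{\pm1\}^m}\frac{\ip{\zeta,v}}{w(\zeta)},\qquad w(\zeta)=\frac{7m}{4}-\frac12\zeta^\top H\zeta .
\end{equation}
Its unit ball is an $\ell_1$ ball whose facets have been translated by different amounts. Since $|\zeta^\top H\zeta|\le m/2$, we have
\begin{equation}\label{eq:equiv}
\tfrac32m\le w(\zeta)\le2m,\qquad \tfrac32m\,N(v)\le\norm{v}_1\le2m\,N(v).
\end{equation}

\begin{Theorem}\label{th:exact}
Let $y=\Phi x^*$ have a support of size $m$ satisfying~\eqref{eq:coh}, and let $\norm{x^*}_1\le\beta$. Let $0<\nu\le1/8$ and
$$\theta=\frac{\nu\alpha\delta}{m}.$$
Then every iteration $k\ge0$ of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:contract}
N(x_{k+1}-x^*)\le(1-\gamma_k)(1-\theta)\,N(x_k-x^*).
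\end{equation}
Consequently, for $k\ge1$,
$$\norm{r_k}_2\le\norm{x_k-x^*}_1\le\frac43\min\Big\{(1-\theta)^k\norm{x^*}_1,\ \frac{m\beta}{\nu\alpha k}\Big\}.$$
\end{Theorem}

Appendix~\ref{app:exact} contains the proof.

\begin{remark}
For $\nu=1/8$, the bound on $\norm{r_k}_2^2$ decays at least as fast as $\exp(-k\alpha\delta/(4m))$. This exponent is $4/\delta$ times the one in~\eqref{eq:old}, and $1/\delta$ times the one obtained from~\cite{BT04}. A relative $\ell_1$ error $\varepsilon$ is reached as soon as $k\ge\frac{16m}{\delta}\ln\frac{4}{3\varepsilon}$. No constant deteriorates as $m$ approaches the threshold in~\eqref{eq:coh}.
\end{remark}

\begin{remark}
Near that threshold, the selected coordinate of the error can be much smaller than $c_k$. The step may then reverse its sign and increase the plain $\ell_1$ error. The weights $w(\zeta)$ are chosen to absorb this overshoot.
\end{remark}

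\subsection{Signals that are not sparse}

For a general signal, atoms outside $\Lambda$ do get selected, and we have no bound on their number. We show that each such selection gains enough, orthogonally to the atoms of $\Lambda$, to compensate for the error that it adds to their coefficients.

\begin{Theorem}\label{th:general}
Let $y\in\mathbb{R}^d$, and let $\Lambda$ be any set of $m$ indices, with $m$ satisfying~\eqref{eq:coh}. Let $x^*=\Phi_\Lambda^+y$ and $\sigma=\norm{y-\Phi x^*}_2$, and assume $\norm{x^*}_1\le\beta$. Let $0<\nu\le\eta/16$ and $\theta=\nu\alpha\delta/m$. Then, for every $K\ge2$, Algorithm~\ref{alg} satisfies
$$\min_{k\le K}\norm{r_k}_2^2\le\sigma^2+\beta^2\min\Big\{2(1+\theta)^{-K},\ \frac m\alpha\Big(\frac{32\ln K}{\eta\nu K}\Big)^2\Big\}.$$
\end{Theorem}

Appendix~\ref{app:general} contains the proof. Featured Theorem 2 is the case where $\Lambda$ minimizes $\sigma$.

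\begin{remark}
Theorem~\ref{th:general} concerns the iterate with the smallest residual, which the algorithm can identify. Unlike Theorem~\ref{th:exact}, it requires a smaller $\nu$ as $m$ approaches the threshold. The fixed value $\nu=1/32$ covers all $m\le\frac14(\mu^{-1}+1)$ at once.
\end{remark}

\begin{remark}
A small $\delta$ is useful because the constraint then controls the coefficients. Let $x$ be feasible, $v=x^*-x$ and $a=\Phi_\Lambda^+(y-\Phi x)$. Feasibility gives $\norm{v_{\Lambda^c}}_1\le\norm{v_\Lambda}_1+\delta\beta$, and~\eqref{eq:erc} gives $\norm{v_\Lambda}_1\le\norm{a}_1+(1-\eta)\norm{v_{\Lambda^c}}_1$. Since the eigenvalues of $G$ are at least $\alpha$, we obtain the standard estimate
$$\norm{x-x^*}_1\le\frac2\eta\Big(\sqrt{m/\alpha}\,\norm{y-\Phi x}_2+\delta\beta\Big).$$
Enlarging $\beta$ to gain speed therefore weakens this guarantee.
\end{remark}

\section{Tightness of the Bounds}\label{sec:tight}

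We test the bounds on one family of signals, which can be analyzed without simulation:
\begin{equation}\label{eq:flat}
\Phi=I_m,\qquad\beta=1,\qquad y=x^*=\frac{1-\delta}{m}\one,\qquad0\le\delta<1.
\end{equation}
Here $\one$ is the all-ones vector. We keep $x_0=0$ and the selection rule of Algorithm~\ref{alg}, vary the steps $\gamma_k$, and stop if $x_k=x^*$. Let $D_k=\norm{x_k-x^*}_1$.

First, we recall the classical zigzag computation for line search, with $m=2$. Suppose $0\le x_k\le x^*$ entrywise and $x_k\ne x^*$. The selected vertex is some $e_i$; call the other index $j$. The optimal step lies in $(0,1)$, because $\ip{r_k,e_i-x_k}>0>\ip{x^*-e_i,e_i-x_k}$. Hence $r_{k+1}[j]>0$ and $r_{k+1}\perp e_i-x_{k+1}$, which reads
$$r_{k+1}[i]\,(1-x_{k+1}[i])=r_{k+1}[j]\,x_{k+1}[j]\ge0.$$
So the supposition persists, and the two vertices alternate. For $k\ge1$, an iteration multiplies $\norm{r_k}_2^2$ by the squared cosine of the angle between $e_1-x_k$ and $e_2-x_k$. These two vectors have determinant $\delta+D_k$ and norms at least $1/2$. Therefore
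$$\norm{r_{k+1}}_2^2\ge\big(1-16(\delta+D_k)^2\big)\norm{r_k}_2^2 .$$
Since $D_k\to0$, the exponent of line search is $O(\delta^2)$. The gain in Theorem~\ref{th:exact} could not have come from a finer analysis of that step.

Second, the orders $\delta/m$ and $m/k$ in Theorem~\ref{th:exact} are exact for our step. They cannot be improved by any step that gives the new atom at most the weight $c_k$ used by MP.

\begin{Proposition}\label{prop:tight}
In~\eqref{eq:flat}, let $m\ge2$ and $\delta\le1/2$. If $0\le\gamma_k\le c_k/\beta$ for all $k$, then for all $k$
$$D_{k+1}\ge\Big(1-\frac{12(\delta+D_k)}{m}\Big)D_k .$$
\end{Proposition}

Third, a polynomial dependence on $\delta$ remains even if the steps are chosen with full knowledge of $x^*$.

\begin{Theorem}\label{th:lower}
In~\eqref{eq:flat}, let $m\ge3$. For every sequence of steps in $[0,1]$, every way of breaking ties and every $k\ge0$,
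$$D_k+\delta\ge\frac{(m-1)(m-2)}{6\,(k+m/2)^2}.$$
\end{Theorem}

Both statements are proved in Appendix~\ref{app:lower}. By Theorem~\ref{th:lower}, reaching $D_k\le\delta$ takes $\Omega(m/\sqrt\delta)$ iterations as $\delta\to0$. When $\delta=0$, not even a subsequence of the iterates converges exponentially. The condition $\beta>\norm{x^*}_1$, whose necessity was suggested in~\cite{CERA19}, is thus needed for an exponential guarantee under every step-size rule.

\section{Conclusion}

Under the usual coherence condition, a closed-form step size improves the exponent of the Frank-Wolfe algorithm from order $\delta^2/m$ to order $\delta/m$. With a smaller constant $\nu$, the linear dependence on $\delta$ extends to arbitrary signals, with the best $m$-term error as the benchmark. It remains open whether longer steps can reach the order $m/\sqrt\delta$ allowed by Theorem~\ref{th:lower}, and whether Theorem~\ref{th:general} holds for the last iterate.

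\appendices

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}

The following lemma shows that, even after the step, the sign vector that determines $N$ agrees with the selected vertex.

\begin{Lemma}\label{lem:sign}
Let $v\in\mathbb{R}^m$ be nonzero, let $c=\norm{Gv}_\infty$, and let $i$ and $\chi\in\{\pm1\}$ satisfy $(Gv)[i]=\chi c$. Let $\norm{z}_1\le1$, $0<\nu\le1/8$ and
$$v'=v+\nu c\,(z-\chi e_i).$$
Then every $\zeta$ attaining the maximum in the definition of $N(v')$ has $\zeta[i]=\chi$.
\end{Lemma}

\begin{proof}
By symmetry we may take $\chi=1$. The entries of $G$ are at most $1$ in absolute value, so
$$(Gv')[i]\ge(1-2\nu)c\ge\tfrac34c .$$
In particular $\tau=N(v')>0$. The vector $\zeta$ maximizes $\ip{\zeta,v'}-\tau w(\zeta)$ over $\{\pm1\}^m$. Comparing it with the vector obtained by flipping its $j$-th entry gives
\begin{equation}\label{eq:flip}
\zeta[j]\big(v'[j]+\tau(H\zeta)[j]\big)\ge0\qquad\text{for all }j.
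\end{equation}
Suppose that $\zeta[i]=-1$, and set $t_j=\zeta[j]v'[j]$. By~\eqref{eq:flip}, $v'[i]\le-\tau(H\zeta)[i]$, and therefore
\begin{equation}\label{eq:contra}
\tfrac34c\le v'[i]+(Hv')[i]\le\big(H(v'-\tau\zeta)\big)[i]\le\mu\sum_j|t_j-\tau| .
\end{equation}
If $m=1$, then $H=0$ and this is impossible. Assume $m\ge2$, so that $m\mu<m/(2m-1)\le2/3$.

Let $V=c/\alpha+\nu c$. We claim that every $t_j$ lies in $[-\tau/2,V]$. The lower bound follows from~\eqref{eq:flip}. For $j\neq i$, the upper bound follows from~\eqref{eq:dd}. For $j=i$, we have $v[i]=c-(Hv)[i]\ge c-(1-\alpha)c/\alpha\ge0$, so $t_i=-v'[i]\le2\nu c\le V$.

The mean of the $t_j$ is $\bar t=\tau w(\zeta)/m\in[\frac32\tau,2\tau]$. In particular $\tau\le V$. On $[-\tau/2,V]$ we have
$$(\tau-t)_+\le\tfrac32\tau\,(1-t/V),$$
because the left side is convex and the inequality holds at both endpoints. Using $|t-\tau|=t-\tau+2(\tau-t)_+$ and writing $\rho=\bar t/V$, we obtain
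$$\frac1{mV}\sum_j|t_j-\tau|\le\rho+\frac\tau V(2-3\rho).$$
Since $\tau/V\in[\rho/2,2\rho/3]$, the right side is at most
$$\max\big\{2\rho-\tfrac32\rho^2,\ \tfrac73\rho-2\rho^2\big\}\le\tfrac{49}{72}.$$
Inserting this in~\eqref{eq:contra} and using $m\mu<\alpha$ gives
$$\frac34\le\frac{49}{72}\Big(\frac{m\mu}{\alpha}+\nu m\mu\Big)\le\frac{49}{72}\cdot\frac{13}{12}=\frac{637}{864}<\frac34,$$
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Let $v_k=x^*-x_k$. If $v_k=0$, the iterates no longer move, so assume $v_k\neq0$. By Proposition~\ref{prop:rec}, $v_k$ is supported on $\Lambda$ and $c_k=\norm{Gv_k}_\infty=\chi_k(Gv_k)[i_k]$. By~\eqref{eq:ident},
$$v_{k+1}=(1-\gamma_k)v_k+\gamma_k(x^*-s_k)=(1-\gamma_k)v',\qquad v'=v_k+\nu c_k\Big(\frac{x^*}{\beta}-\chi_ke_{i_k}\Big).$$
Let $\zeta$ attain $N(v')$. Lemma~\ref{lem:sign} gives $\zeta[i_k]=\chi_k$. Moreover $\ip{\zeta,x^*}\le(1-\delta)\beta$, and $c_k\ge\alpha\ip{\zeta,v_k}/m$ by~\eqref{eq:dd}. Hence
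$$\ip{\zeta,v'}\le\ip{\zeta,v_k}-\nu\delta c_k\le(1-\theta)\ip{\zeta,v_k}.$$
Dividing by $w(\zeta)$ proves~\eqref{eq:contract}. The exponential bound follows from~\eqref{eq:equiv} and $v_0=x^*$.

For the other bound, \eqref{eq:dd} and~\eqref{eq:equiv} give $c_k\ge\frac32\alpha N(v_k)$. As long as $v_{k+1}\neq0$, \eqref{eq:contract} and~\eqref{eq:ident} then yield
$$\frac1{N(v_{k+1})}\ge\frac{1+\nu c_k/\beta}{N(v_k)}\ge\frac1{N(v_k)}+\frac{3\nu\alpha}{2\beta}.$$
Thus $N(v_k)\le2\beta/(3\nu\alpha k)$, and~\eqref{eq:equiv} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:general}}\label{app:general}

We need two lemmas. The first concerns only the Gram matrix, and it is what allows the whole range~\eqref{eq:coh}.

\begin{Lemma}\label{lem:gram}
Let $a\in\mathbb{R}^m$, let $\zeta\in\{\pm1\}^m$ satisfy $\ip{\zeta,a}=\norm{a}_1$, and let $c\ge\norm{Ga}_\infty$. Then
$$\norm{2a-cG^{-1}\zeta}_1\le\frac{2mc}{1+\mu}.$$
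\end{Lemma}

\begin{proof}
Inequalities between vectors are entrywise. Changing the signs of atoms, we may assume $\zeta=\one$ and $a\ge0$. By~\eqref{eq:dd}, the entries of $G^{-1}\one=\one-HG^{-1}\one$ are at least $1-(1-\alpha)/\alpha\ge0$. Let
$$g=cG^{-1}\one\ge0,\qquad u=g-a\le g.$$
Then $Gu\ge0$, and so $\one^\top u=\ip{G^{-1}\one,Gu}\ge0$.

Write $G=(1+\mu)I-\mu\one\one^\top+M$. The matrix $M$ has nonnegative entries. From $Gu\ge0$ we get
$$(1+\mu)u\ge\mu(\one^\top u)\one-Mu\ge-Mg .$$
The negative part $u_-$ of $u$ therefore satisfies $\norm{u_-}_1\le\one^\top Mg/(1+\mu)$. Summing the entries of $Gg=c\one$ gives
$$(1-(m-1)\mu)\,\one^\top g+\one^\top Mg=mc .$$
Since $2(1-(m-1)\mu)\ge1+\mu$, we conclude that
$$\norm{2a-g}_1\le\norm{a}_1+\norm{u}_1=\one^\top g+2\norm{u_-}_1\le\one^\top g+\frac{2\,\one^\top Mg}{1+\mu}\le\frac{2mc}{1+\mu}.\qedhere$$
\end{proof}

In the setting of Theorem~\ref{th:general}, decompose the residual orthogonally as
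$$r_k=p_k+q_k,\qquad p_k=\Phi_\Lambda a_k,\qquad a_k=\Phi_\Lambda^+r_k,$$
and set
$$A_k=\norm{a_k}_1,\qquad C_k=\sigma^2-\norm{q_k}_2^2 .$$
Then $a_0=x^*$, $C_0=0$ and $\norm{r_k}_2^2-\sigma^2=\norm{p_k}_2^2-C_k$. Since $Ga_k=\Phi_\Lambda^\top r_k$, we have $\norm{Ga_k}_\infty\le c_k$. Together with $\norm{p_k}_2^2=\ip{a_k,Ga_k}$ and~\eqref{eq:dd}, this gives
\begin{equation}\label{eq:p}
\norm{p_k}_2^2\le\min\{c_kA_k,\ A_k^2\},\qquad A_k\le mc_k/\alpha .
\end{equation}

\begin{Lemma}\label{lem:step}
For all $k$, $A_k\le2\beta$ and $C_k\ge0$. If $c_k>0$ and $i_k\in\Lambda$, then
$$A_{k+1}\le(1-\gamma_k)(A_k-\nu\delta c_k),\qquad C_{k+1}\ge(1-\gamma_k)C_k .$$
If $c_k>0$ and $i_k\notin\Lambda$, there is $\xi\in[0,2]$ such that
$$A_{k+1}\le(1-\gamma_k)\big(A_k+\nu c_k(\xi-\delta)\big),\qquad C_{k+1}\ge(1-\gamma_k)\big(C_k+\nu c_k^2(\xi+\eta/2)\big).$$
\end{Lemma}

\begin{proof}
Nothing moves if $c_k=0$, so let $c=c_k>0$. Write $\gamma=\gamma_k$, $\varphi=\chi_k\varphi_{i_k}$, $h=\Phi_\Lambda^+\varphi$ and $\psi=\varphi-\Phi_\Lambda h$. We have $\norm{h}_1\le1$: this is clear if $i_k\in\Lambda$, and is~\eqref{eq:erc} otherwise. From $r_{k+1}=(1-\gamma)r_k+\gamma(y-\beta\varphi)$ and~\eqref{eq:ident},
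\begin{align}
a_{k+1}&=(1-\gamma)a_k+\gamma(x^*-\beta h)=(1-\gamma)\big(a_k+\nu c\,(x^*/\beta-h)\big),\label{eq:a}\\
q_{k+1}+\gamma\beta\psi&=(1-\gamma)q_k+\gamma q_0 .\label{eq:q}
\end{align}
The first form in~\eqref{eq:a} gives $A_k\le2\beta$ by induction.

Choose $\zeta\in\{\pm1\}^m$ with $\ip{\zeta,a_{k+1}}=A_{k+1}$, and let $\xi=1-\ip{\zeta,h}\in[0,2]$. The second form in~\eqref{eq:a} gives
$$A_{k+1}\le(1-\gamma)\big(A_k+\nu c(\xi-\delta)\big).$$
Now take squared norms in~\eqref{eq:q}. Using convexity, $\norm{q_0}_2=\sigma$ and $\ip{q_{k+1},\psi}=\ip{q_{k+1},\varphi}$, we get
\begin{equation}\label{eq:C}
C_{k+1}\ge(1-\gamma)\big(C_k+2\nu c\,\ip{q_{k+1},\varphi}\big).
\end{equation}
There are two cases.
\begin{itemize}
\item $i_k\in\Lambda$. Then $h=\chi_ke_{i_k}$ and $\ip{q_{k+1},\varphi}=0$. By~\eqref{eq:dd},
$$\chi_ka_k[i_k]\ge c-\frac{1-\alpha}{\alpha}c\ge(2\alpha-1)c\ge\eta c>2\nu c .$$
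So $\chi_ka_{k+1}[i_k]>0$ by~\eqref{eq:a}. Hence $\xi=0$, which gives the claim.

\item $i_k\notin\Lambda$. We have $\norm{r_{k+1}-r_k}_2\le\gamma\norm{s_k-x_k}_1\le2\nu c$. Therefore
$$\ip{r_{k+1},\varphi}\ge(1-2\nu)c,\qquad\norm{Ga_{k+1}}_\infty\le c':=(1+2\nu)c .$$
Since $\norm{\Phi_\Lambda^\top\varphi}_\infty\le\mu$, Lemma~\ref{lem:gram} yields
$$2\ip{p_{k+1},\varphi}-c'(1-\xi)=\ip{2a_{k+1}-c'G^{-1}\zeta,\ \Phi_\Lambda^\top\varphi}\le(1-\eta)c' .$$
It follows that
$$2\ip{q_{k+1},\varphi}\ge2(1-2\nu)c-(1+2\nu)(2-\xi-\eta)c\ge(\xi+\eta-8\nu)c\ge(\xi+\eta/2)c .$$
Inserting this in~\eqref{eq:C} gives the claim.
\end{itemize}
In both cases $C_{k+1}\ge(1-\gamma)C_k$, so $C_k\ge0$ by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Let $\varepsilon=\min_{k\le K}\norm{r_k}_2^2-\sigma^2$. We may assume $\varepsilon>0$. Set $B_k=C_k+\varepsilon$. For $k\le K$ we have $\varepsilon\le B_k\le\norm{p_k}_2^2$, so~\eqref{eq:p} gives
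\begin{equation}\label{eq:B}
0<B_k\le\min\{c_kA_k,\ A_k^2\},\qquad c_k\ge\sqrt{\alpha\varepsilon/m}.
\end{equation}
We show that the quantity
$$U_k=\frac{B_k}{A_k^{1+b}},\qquad b=\frac\eta8,$$
grows at every iteration $k<K$:
\begin{equation}\label{eq:U}
U_{k+1}\ge(1+\theta)(1-\gamma_k)^{-b}\,U_k .
\end{equation}
Let $t=\nu c_k/A_k$ and $T=\nu c_k^2/B_k$. By~\eqref{eq:p} and~\eqref{eq:B},
$$\theta\le t\delta,\qquad t\le T,\qquad t^2\le\nu T .$$

\paragraph{$i_k\in\Lambda$} Lemma~\ref{lem:step} gives $0<A_{k+1}\le(1-\gamma_k)(1-\theta)A_k$ and $B_{k+1}\ge(1-\gamma_k)B_k$. This implies~\eqref{eq:U}.

\paragraph{$i_k\notin\Lambda$} Let $X=1+t(\xi-\delta)$. Lemma~\ref{lem:step} gives
$$0<A_{k+1}\le(1-\gamma_k)XA_k,\qquad B_{k+1}\ge(1-\gamma_k)\big(1+T(\xi+\eta/2)\big)B_k .$$
We have $X^b\le(1+2t)^b\le1+2bt$. Since $\theta\le t\delta$ and $\theta\le\nu$, we also have $(1+\theta)X\le1+t(\xi+2\nu)$. Multiplying these bounds,
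\begin{align*}
(1+\theta)X^{1+b}&\le1+t(\xi+2\nu+2b)+6bt^2\\
&\le1+T(\xi+2\nu+2b+6b\nu)\le1+T(\xi+\eta/2).
\end{align*}
The last step uses $2\nu\le\eta/8$, $2b=\eta/4$ and $6b\nu\le\eta/8$. So~\eqref{eq:U} holds in this case too.

\medskip
Now $U_0\ge\varepsilon/\beta^{1+b}$ and $U_K\le A_K^{1-b}\le(2\beta)^{1-b}$. By~\eqref{eq:ident} and~\eqref{eq:B}, $(1-\gamma_k)^{-1}\ge1+\omega$, where $\omega=(\nu/\beta)\sqrt{\alpha\varepsilon/m}$. Iterating~\eqref{eq:U} gives
\begin{equation}\label{eq:final}
\varepsilon\,(1+\theta)^K(1+\omega)^{bK}\le2\beta^2 .
\end{equation}
This proves the exponential bound.

The second bound is immediate if $\varepsilon\le2\beta^2/K^2$. Otherwise, note that $\varepsilon\le2\beta^2$ forces $\omega\le1$, so that $\ln(1+\omega)\ge\omega/2$. Then~\eqref{eq:final} gives $bK\omega/2\le2\ln K$, that is, $\omega\le32\ln K/(\eta K)$. This is the second bound.
\end{proof}

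\section{Proofs of Proposition~\ref{prop:tight} and Theorem~\ref{th:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
By induction, $x_k\ge0$ and $r_k\ge0$. Indeed, the selected vertex is then $e_{i_k}$, and $r_{k+1}=r_k+\gamma_kx_k-\gamma_ke_{i_k}$ with $\gamma_k\le r_k[i_k]$. Summing the entries gives
$$D_{k+1}=D_k-\gamma_k(\delta+D_k).$$
It remains to show that $c_k\le12D_k/m$.

Since $\gamma_k\le1/m<1$, we can define
$$T_k=\prod_{j<k}(1-\gamma_j)^{-1},\qquad X_k=T_kx_k,\qquad \lambda_k=\frac{(1-\delta)T_k}{m}.$$
All entries of $X_k$ are at most $\lambda_k$. Iteration $j$ adds $T_{j+1}-T_j$ to a smallest entry of $X_j$, and raises $\lambda_j$ by at least $1/(2m)$ times that amount.

Fix $k$ with $c_k>0$. Let $\ell$ be the smallest entry of $X_k$ and let $R=\lambda_k-\ell=T_kc_k$. Let $J$ be the number of entries of $X_k$ that exceed $\ell+3R/4$. The last increase of each such entry started from a value at most $\ell$, so it raised $\lambda$ by at least $3R/(8m)$. Just after the earliest of these increases, $\lambda$ already exceeded $\ell+3R/4$. Hence $(J-1)\,3R/(8m)\le R/4$, that is, $J\le2m/3+1$.

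The other entries are at least $R/4$ below $\lambda_k$, and one of them is $R$ below it. Thus
$$T_kD_k\ge R+(m-J-1)R/4\ge mR/12=mT_kc_k/12.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For $x\in\mathbb{R}^m$, let $x_{(1)}\le\dots\le x_{(m)}$ be its sorted entries. With $h_j=j(m-1-j)$, define
$$Z(x)=1-\one^\top x,\qquad Q(x)=\sum_{j=1}^{m-2}h_jx_{(j)},$$
and let $L(x)$ be the sum of the pairwise distances between the $m-1$ smallest entries:
$$L(x)=\sum_{j=1}^{m-1}(2j-m)x_{(j)}=\sum_{j=1}^{m-2}h_j\big(x_{(j+1)}-x_{(j)}\big).$$
Note that $Z\ge0$ on the unit $\ell_1$ ball. Consider one iteration from $x\ne x^*$ to $x^+=(1-\gamma)x+\gamma s$.
\begin{itemize}
\item $s=e_i$. Then $x[i]=x_{(1)}$ and $\frac{1-\delta}m-x_{(1)}\ge x_{(m)}-\frac{1-\delta}m$, so $m(x_{(1)}+x_{(m)})\le2$. The $m-1$ smallest entries of $x^+$ are $1-\gamma$ times the numbers $x_{(2)},\dots,x_{(m-1)},t$, for some $t\in[x_{(1)},x_{(m)}]$. The sum of the pairwise distances of these numbers is convex in $t$. It equals $L(x)$ at $t=x_{(1)}$, and at $t=x_{(m)}$ it equals
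$$L(x)+m(x_{(1)}+x_{(m)})-2\,\one^\top x\le L(x)+2Z(x).$$
Moreover $x^+_{(j)}\le(1-\gamma)x_{(j+1)}$ for $j<m$. Therefore $Z(x^+)=(1-\gamma)Z(x)$ and
$$L(x^+)\le(1-\gamma)\big(L(x)+2Z(x)\big),\qquad Q(x^+)\le(1-\gamma)\big(Q(x)+L(x)\big).$$

\item $s=-e_i$. From $(1-\gamma)x$ to $x^+$, no sorted entry increases, and their total decrease is $\gamma$. Therefore $Z(x^+)=(1-\gamma)Z(x)+2\gamma$ and
$$L(x^+)\le(1-\gamma)L(x)+m\gamma,\qquad Q(x^+)\le(1-\gamma)Q(x).$$
\end{itemize}
Starting from $L(x_0)=Q(x_0)=0$, induction gives
$$L(x_k)\le(2k+m/2)\,Z(x_k),\qquad Q(x_k)\le(k^2+km/2)\,Z(x_k).$$
On the other hand $Z(x_k)\le\delta+D_k$. Since $\sum_jh_j=m(m-1)(m-2)/6$ and $h_j\le m^2/4$, we also have
$$Q(x_k)\ge(1-\delta)\frac{(m-1)(m-2)}{6}-\frac{m^2}{4}D_k .$$
Combining these inequalities,
$$\frac{(m-1)(m-2)}6\le\Big(k^2+\frac{km}2+\frac{m^2}4\Big)(\delta+D_k)\le\Big(k+\frac m2\Big)^2(\delta+D_k).\qedhere$$
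\end{proof}

\end{document}
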